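\documentclass[11pt]{article}
\usepackage{fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\amin}{\alpha_{\min}}

\begin{document}

\title{Which Saddle Points Attract DINO?}
\author{Claude}
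\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DINO is a distributed Newton-type method in which every worker must return a descent direction. It was designed for non-convex problems, on which its predecessor DINGO can converge to saddle points. We determine which saddle points attract DINO itself. At a non-degenerate saddle, let $h$ and $-k$ be the positive and negative Hessian eigenvalues nearest to zero, and let $\theta\le1/k$ and $\phi$ be the hyper-parameters. If the workers have the same Hessian there, the saddle attracts an open set when $\max\{h/k,\ \theta(h+\phi^2/k)\}<1$, and its basin has density zero when this number exceeds $1$. Stronger negative curvature therefore favours attraction. For small hyper-parameters, every such saddle attracts an open set under some split of the objective between two workers. For analytic local functions with $L$-Lipschitz gradients, we prove almost sure saddle avoidance, under every data distribution, when $\theta L\le1/2$ and $\theta\phi^2>2L$. The last bound is sharp up to a factor of two. Finally, on rank-one matrix factorization, randomly initialized DINO has a phase transition. Below it, DINO converges to the saddle with probability exponentially close to one in the dimension. Above it, DINO almost surely finds a global minimizer.
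\end{abstract}

\section{Introduction}

Consider $m$ worker machines, each holding a smooth and possibly non-convex function $f_i$, that cooperate through a driver machine to solve
\begin{equation}\label{eq:problem}
\min_{\bw\in\mathbb{R}^d}\Big\{f(\bw)\triangleq\frac1m\sum_{i=1}^m f_i(\bw)\Big\}.
\end{equation}
Newton-type methods for \eqref{eq:problem} use local Hessians to save communication rounds. DINGO \cite{dingo} does so by reducing the norm of the gradient, which gives it no preference for minimizers over other stationary points. With this drawback in view, Crane and Roosta proposed DINO \cite{dino}. Each worker solves a least-squares form of its Newton system, with regularization $\phi>0$, subject to the descent constraint $\ip{\bp}{\nabla f}\le-\theta\|\nabla f\|^2$. The driver averages the solutions and performs a line search on $f$. They prove that the gradient tends to zero for every choice of $\theta,\phi>0$.

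That theorem does not say which stationary points are reached. Descent rules out strict local maxima, but a saddle point can be approached from above. We therefore ask: \emph{which saddle points does the descent constraint exclude, and how does this depend on $\theta$, $\phi$ and the data distribution?}

\subsection*{Related Work}

Gradient descent with a small constant step-size avoids strict saddles from almost every initial point \cite{lee16,pp17}, as do many other first-order methods \cite{lee19}. Mu\c{s}at and Boumal extended this to a stabilized Armijo line search \cite{mb25} and to non-autonomous iterations \cite{mb26}. These proofs linearize the iteration at the saddle and find an expanding direction. They do not apply to DINO. Its update is generally not differentiable at stationary points, and it can contract every direction at a saddle.

The attraction of Newton's method to saddles is well known \cite{dauphin}. It is usually removed by modifying the Hessian eigenvalues \cite{dauphin,paternain} or by following directions of negative curvature \cite{royer,liu,zeng}. A line search on an optimization merit function has also been used to steer Levenberg--Marquardt steps towards minimizers \cite{izmailov}, which is close to the approach of DINO. To our knowledge, no earlier work characterizes the saddles that remain attractive under DINO's constraint, or proves saddle avoidance for an average of such constrained directions.

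Our proofs use invariant cones, a classical tool in stable manifold theory \cite{hps}. The passage from local to global avoidance in Theorem~\ref{thm:safe} follows \cite{pp17,lee19,mb25}.

\subsection*{Contributions}

\begin{enumerate}
\item We give a closed-form criterion for a non-degenerate saddle to attract DINO when the local Hessians agree there (Theorem~\ref{thm:main}). It involves only the two eigenvalues adjacent to zero. In this setting, for $L$-Lipschitz gradients and $\theta L\le1$, attracting saddles exist exactly when $\theta\phi^2<L$ (Corollary~\ref{cor:threshold}).

\item We determine the effect of the data distribution in two regimes. For small $\theta$ and $\phi$, any non-degenerate saddle can be made attractive with two workers (Theorem~\ref{thm:split}). For $\theta L\le1/2$ and $\theta\phi^2>2L$, DINO almost surely avoids all strict saddles under every analytic split (Theorem~\ref{thm:safe}).

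\item We show that attraction can be the typical outcome of random initialization, on a standard problem without spurious local minima (Theorem~\ref{thm:rankone}).
\end{enumerate}

These results are consistent with \cite{dino}, whose guarantee concerns first-order stationarity.

\subsection*{Notation and Definitions}

Norms are Euclidean or spectral. At the iterate $\bw_t$ we write $\bg_t=\nabla f(\bw_t)$ and $\bH_{t,i}=\nabla^2f_i(\bw_t)$. At a stationary point $\bw^*$ we write $\bH=\nabla^2f(\bw^*)$ and $\bH_i=\nabla^2f_i(\bw^*)$. Given a symmetric matrix with eigenvalue $x$, the projection of $\bg$ onto the corresponding eigenspace is $\bg^{x}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A stationary point is a \emph{strict saddle} if $\bH$ has a negative eigenvalue. It is a \emph{non-degenerate saddle} if $\bH$ is invertible and has eigenvalues of both signs. We let $h$ be the smallest positive eigenvalue of $\bH$ and $-k$ the negative eigenvalue nearest to zero.

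The \emph{basin} of $\bw^*$ is the set of initial points for which $\bw_t\to\bw^*$. We call $\bw^*$ a \emph{trap} if its basin contains all points sufficiently near $\bw^*$ of some non-empty open cone with vertex $\bw^*$. The basin has \emph{density zero} if the fraction it occupies of the ball of radius $r$ about $\bw^*$ tends to zero as $r\to0$.

\section{Derivation}\label{sec:derivation}

In this section, we write DINO in an eigenbasis and derive the quantity that decides attraction. The following holds throughout.

\begin{assumption}[Smoothness]
Each $f_i$ is twice continuously differentiable.
\end{assumption}

\subsection*{Update Direction}

For a symmetric matrix $\bA$, let $\bp(\bA,\bg)$ be the solution of
\[
\min_{\bp}\ \|\bA\bp+\bg\|^2+\phi^2\|\bp\|^2\quad\text{s.t.}\quad\ip{\bp}{\bg}\le-\theta\|\bg\|^2 .
\]
DINO, with exact update and zero gradient tolerance, is the iteration
\[
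\bw_{t+1}=\bw_t+\alpha_t\bp_t,\qquad \bp_t=\frac1m\sum_{i=1}^m\bp(\bH_{t,i},\bg_t).
\]
We have $\bp(\bA,\zero)=\zero$. For $\bg\ne\zero$, the optimality conditions give, as in \cite{dino},
\[
\bp(\bA,\bg)=-\bB(\bA+\lambda\bI)\bg,\qquad
\lambda=\lambda(\bA,\bg)=\max\Big\{0,\frac{\theta\|\bg\|^2-\ip{\bg}{\bB\bA\bg}}{\ip{\bg}{\bB\bg}}\Big\},
\]
where $\bB=(\bA^2+\phi^2\bI)^{-1}$. Thus $\bp$ is continuous, and it is homogeneous of degree one in $\bg$. The multiplier is the positive part of an average over the eigenvalues $x$ of $\bA$:
\begin{equation}\label{eq:lambda}
\lambda=\max\Big\{0,\sum_x\pi_x\ell(x)\Big\},\qquad
\ell(x)\triangleq\theta(x^2+\phi^2)-x,\qquad
\pi_x\propto\frac{\|\bg^x\|^2}{x^2+\phi^2},\quad\sum_x\pi_x=1 .
\end{equation}

\subsection*{Step-Size}

The pseudo-code in \cite{dino} puts no upper bound on the step-size, while the implementation there backtracks from $1$. We follow the implementation, with no limit on the number of halvings. For a fixed $\rho\in(0,1)$, the step-size $\alpha_t$ is the largest $\alpha\in\{1,1/2,1/4,\ldots\}$ with
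\begin{equation}\label{eq:armijo}
f(\bw_t+\alpha\bp_t)\le f(\bw_t)+\alpha\rho\ip{\bp_t}{\bg_t}.
\end{equation}
For each bounded set there are $C,\amin>0$ such that, whenever $\bw_t$ lies in that set,
\begin{equation}\label{eq:descent}
\|\bp_t\|\le C\|\bg_t\|,\qquad\alpha_t\ge\amin,\qquad f(\bw_{t+1})\le f(\bw_t)-\amin\rho\theta\|\bg_t\|^2 .
\end{equation}
The first bound follows from continuity and homogeneity. The trial points then lie in a ball on which $\|\nabla^2f\|\le K$, say, so \eqref{eq:armijo} holds for all $\alpha\le\min\{1,2(1-\rho)\theta/(KC^2)\}$. This is the argument of \cite[Theorem~1]{dino}.

\subsection*{Dynamics Near a Saddle}

By Taylor's theorem and uniform continuity of $\bp$ for unit $\bg$, as $\bw_t\to\bw^*$ we have
\begin{equation}\label{eq:model}
\bg_{t+1}=\bg_t+\frac{\alpha_t}{m}\sum_{i=1}^m\bH\,\bp(\bH_i,\bg_t)+o(\|\bg_t\|).
\end{equation}
Suppose that all $\bH_i$ equal $\bH$, and put $\lambda_t=\lambda(\bH,\bg_t)$. Without the error term, \eqref{eq:model} multiplies $\bg_t^x$ by
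\begin{equation}\label{eq:mult}
M_t(x)=1-\alpha_t+\alpha_t\mu_{\lambda_t}(x),\qquad\mu_\lambda(x)\triangleq\frac{\phi^2-\lambda x}{x^2+\phi^2}.
\end{equation}
Note that $\mu_{\ell(x)}(x)=1-\theta x$. For $x>0$, define the decreasing function $\sigma(x)\triangleq\phi^2(k-x)/(\phi^2+xk)$. Direct expansion gives
\begin{align}
\mu_\lambda(x)-\mu_\lambda(-k)&=\frac{(x+k)(\phi^2+xk)}{(x^2+\phi^2)(k^2+\phi^2)}\big(\sigma(x)-\lambda\big),\label{eq:id1}\\
\ell(x)-\sigma(x)&=\frac{k(x^2+\phi^2)}{\phi^2+xk}\Big(\theta\Big(x+\frac{\phi^2}{k}\Big)-1\Big).\label{eq:id2}
\end{align}
If the gradient lies in the eigenspace of $h$, then $\lambda=\max\{0,\ell(h)\}$. For this $\lambda$, the two identities show that $\mu_\lambda(-k)<\mu_\lambda(h)$ exactly when $\Gamma<1$, where
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\max\Big\{\frac hk,\ \theta\Big(h+\frac{\phi^2}{k}\Big)\Big\}.
\end{equation}
In that case a small component of negative curvature decays faster than the gradient as a whole. We next prove that this comparison, made along one direction, decides whether the saddle is a trap.

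\section{Analysis}

We begin with a sufficient condition for a trap that allows the local Hessians to differ.

\begin{lemma}[Invariant Cone]\label{lem:cone}
Let $\bw^*$ be a non-degenerate saddle. Suppose that each $\bH_i$ acts on a subspace $E\ne\{\zero\}$ as a scalar $x_i$, where $\frac1m\sum_ix_i=h$. Put $\lambda_i=\max\{0,\ell(x_i)\}$ and
\[
\bP=\frac1m\sum_{i=1}^m(\bH_i^2+\phi^2\bI)^{-1}(\bH_i+\lambda_i\bI),\qquad\bG=\bI-\bH\bP .
\]
Let $\gamma$ be the scalar by which $\bG$ acts on $E$. If $\|\bG|_{E^\perp}\|<|\gamma|$ and $\gamma>\min\{0,2\rho-1\}$, then $\bw^*$ is a trap.
\end{lemma}

\begin{proof}
Write $\bg=\bg^E+\bg^\perp$ and, for $0<\eta\le1$, let $\mathcal K=\{\bg:\|\bg^\perp\|\le\eta\|\bg^E\|\}$. For $\bg\ne\zero$, define $\bG(\bg)$ like $\bG$, with $\lambda(\bH_i,\bg)$ in place of $\lambda_i$. This matrix preserves $E$ and $E^\perp$ and is a scalar on $E$. It tends to $\bG$ as $\eta\to0$, uniformly over $\bg\in\mathcal K\setminus\{\zero\}$. By \eqref{eq:model},
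\[
\bg_{t+1}=\bG_t\bg_t+o(\|\bg_t\|),\qquad\bG_t=(1-\alpha_t)\bI+\alpha_t\bG(\bg_t).
\]
Let $\gamma_t$ be the scalar by which $\bG_t$ acts on $E$. We claim that there is $\Delta>0$ such that
\begin{equation}\label{eq:gap}
\|\bG_t|_{E^\perp}\|\le|\gamma_t|-\Delta
\end{equation}
whenever $\eta$ is small, $\bw_t$ is near $\bw^*$ and $\bg_t\in\mathcal K\setminus\{\zero\}$. If $\gamma>0$, this follows from $\amin\le\alpha_t\le1$. Otherwise $\gamma>2\rho-1$, and for $\bg\in E$ and $\bp=-\bP\bg$ we have
\[
(1-\rho)\ip{\bp}{\bg}+\tfrac12\ip{\bp}{\bH\bp}=\Big(\frac{1+\gamma}2-\rho\Big)\ip{\bp}{\bg}\le-c\|\bg\|^2 .
\]
By continuity and Taylor's theorem, \eqref{eq:armijo} then accepts $\alpha_t=1$, and \eqref{eq:gap} follows again.

Fix $\eta$ so small that, in addition, $\ip{\bg}{\bH^{-1}\bg}\ge\|\bg\|^2/(2h)$ on $\mathcal K$. Choose a ball $\mathcal U$ about $\bw^*$ on which the claim applies and the error term is at most $\eta\Delta\|\bg_t\|/4$. If $\bw_t\in\mathcal U$ and $\bg_t\in\mathcal K\setminus\{\zero\}$, then $\|\bg_t\|\le2\|\bg_t^E\|$, so
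\[
\|\bg_{t+1}^\perp\|\le\eta\big(|\gamma_t|-\Delta/2\big)\|\bg_t^E\|,\qquad
\|\bg_{t+1}^E\|\ge\big(|\gamma_t|-\Delta/2\big)\|\bg_t^E\|.
\]
Hence $\bg_{t+1}\in\mathcal K$.

With $\bg=\nabla f(\bw)$, we have $f(\bw)-f(\bw^*)=\frac12\ip{\bg}{\bH^{-1}\bg}+o(\|\bg\|^2)$. After shrinking $\mathcal U$, we thus have $\|\bg\|\ge c\|\bw-\bw^*\|$ on $\mathcal U$, and $f(\bw)-f(\bw^*)\ge c\|\bw-\bw^*\|^2$ if also $\bg\in\mathcal K$. Take $R$ so small that the ball of radius $R$ about $\bw^*$, and every step taken from it, lie in $\mathcal U$. Start in this ball with $\bg_0\in\mathcal K$ and $f(\bw_0)-f(\bw^*)<cR^2$. As $f$ decreases, induction shows that all iterates stay in the ball and all gradients stay in $\mathcal K$. Then \eqref{eq:descent} gives $\bg_t\to\zero$, so $\bw_t\to\bw^*$. Finally, $\bg_0=\bH(\bw_0-\bw^*)+o(\|\bw_0-\bw^*\|)$, so the starting conditions hold whenever $\bw_0-\bw^*$ is short and makes a small angle with $E$.
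\end{proof}

The proof tolerates a further error $\varepsilon\|\bg_t\|$ in $\bp_t$, for a small fixed $\varepsilon$. The traps obtained below therefore persist under sufficiently accurate inexact updates, and under small changes of the $\bH_i$ that preserve their mean.

The converse is harder, since $\alpha_t$ and $\lambda_t$ may oscillate and the factors \eqref{eq:mult} of positive eigenvalues may be large and negative. We first treat \eqref{eq:model} without its error term.

\begin{lemma}[Escape in the Quadratic Model]\label{lem:escape}
Let $\bH$ be the Hessian at a non-degenerate saddle with $\theta k\le1$ and $\Gamma>1$. Let $\bg_{t+1}=\bg_t+\alpha_t\bH\,\bp(\bH,\bg_t)$, with arbitrary $\alpha_t\in[\amin,1]$ and $\amin>0$. If the sequence $(\bg_t)$ is bounded, then $\bg_0^{-k}=\zero$.
\end{lemma}

\begin{proof}
Suppose that $\bg_0^{-k}\ne\zero$ and put $n_t=\|\bg_t^{-k}\|$. As $M_t(-k)\ge\phi^2/(k^2+\phi^2)$, all $n_t$ are positive. By \eqref{eq:lambda}, the pairs $(\alpha_t,\lambda_t)$ lie in a compact subset of $(0,1]\times[0,\infty)$. We show that
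\[
z_t(x)\triangleq\frac{\|\bg_t^x\|^2}{(x^2+\phi^2)\,n_t^2}\to0\quad\text{for every eigenvalue }x\ne-k .
\]
This suffices. Indeed, it gives $\lambda_t\to\ell(-k)$ and $M_t(-k)=1+\alpha_t\theta k+o(1)$, so $n_t\to\infty$, a contradiction.

\emph{Eigenvalues with $y=|x|>k$.} We have $|M_t(x)|\le M_t(-y)$. Put $a_y=y/(y^2+\phi^2)$, and define $a_k$ likewise. Then
\[
\mu_\lambda(-y)=\frac{\phi^2}{y^2+\phi^2}+\lambda a_y,\qquad M_t(-y)=1-\alpha_ta_y(y-\lambda_t)>0 .
\]
Let $\beta=\min\{1,a_k/a_y\}$. If $\beta=1$, the first formula gives $M_t(-y)<M_t(-k)$. If $\beta<1$, the second formula and Bernoulli's inequality give
\[
M_t(-y)^\beta\le1-\alpha_ta_k(y-\lambda_t)<1-\alpha_ta_k(k-\lambda_t)=M_t(-k).
\]
These inequalities hold for all $\alpha_t\in(0,1]$ and $\lambda_t\ge0$. By compactness, $|M_t(x)|^\beta\le qM_t(-k)$ for some $q<1$. Hence $\|\bg_t^x\|^\beta/n_t\to0$. As $\|\bg_t^x\|$ is bounded and $\beta\le1$, we get $z_t(x)\to0$.

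\emph{Eigenvalues in $(0,k]$.} Let $X$ be the set of these, and suppose it is not empty. Then $h\le k$, so $\Gamma>1$ gives $\theta(x+\phi^2/k)>1$ on $X$. By \eqref{eq:id2} and $\theta k\le1$,
\begin{equation}\label{eq:onX}
\ell(x)>\sigma(x)\quad\text{and}\quad k-x<\phi^2/k\qquad(x\in X).
\end{equation}
We have $\ell(x)\le\ell(-k)$ on $X$. The first part and \eqref{eq:lambda} therefore give $\limsup_t\lambda_t\le\ell(-k)\le2k+\phi^2/k$. For $x\in X$ and $0\le\lambda\le2k+\phi^2/k$, the sum $\mu_\lambda(x)+\mu_\lambda(-k)$ has the sign of
\[
\phi^2(x^2+k^2+2\phi^2)-\lambda(k-x)(xk-\phi^2).
\]
This is positive, since by \eqref{eq:onX} the subtracted term is at most $\phi^2(2xk+\phi^2)$. So $M_t(x)+M_t(-k)\ge c$ for large $t$. Factoring $M_t(x)^2-M_t(-k)^2$ and using \eqref{eq:id1}, we obtain, for large $t$,
\[
z_{t+1}(x)-z_t(x)=W_t(x)\,z_t(x)\big(\sigma(x)-\lambda_t\big),\qquad0<c_1\le W_t(x)\le c_2 .
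\]

Choose weights $\omega(x)>0$ on $X$ with $c_1\omega(x')\ge c_2\omega(x)$ whenever $x'>x$. Then $\omega W_t$ is non-decreasing on $X$. Let $b_t$ be its value at the smallest $x\in X$ with $\sigma(x)\le\lambda_t$, or at $\max X$ if there is no such $x$. The numbers $b_t$ are bounded above and away from zero. As $\sigma$ decreases, $\omega W_t\le b_t$ where $\sigma>\lambda_t$, and $\omega W_t\ge b_t$ elsewhere. Hence $V_t=\sum_{x\in X}\omega(x)z_t(x)$ satisfies
\begin{equation}\label{eq:V}
V_{t+1}-V_t\le b_t\sum_{x\in X}z_t(x)\big(\sigma(x)-\lambda_t\big).
\end{equation}
We also have
\begin{equation}\label{eq:avg}
\sum_{x\in X}z_t(x)\big(\ell(x)-\lambda_t\big)\le o(1).
\end{equation}
Indeed, if $\lambda_t\ge\ell(-k)$, no term is positive. Otherwise, the same sum over all eigenvalues is non-positive by \eqref{eq:lambda}, its term at $-k$ is positive, and its terms with $|x|>k$ tend to zero. Combining \eqref{eq:onX}, \eqref{eq:V} and \eqref{eq:avg} gives $V_{t+1}\le(1-c)V_t+o(1)$. Therefore $V_t\to0$.
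\end{proof}

\begin{theorem}[Saddle Points That Attract DINO]\label{thm:main}
Let $\bw^*$ be a non-degenerate saddle with $\bH_1=\cdots=\bH_m$ and $\theta k\le1$. Let $\Gamma$ be as in \eqref{eq:Gamma}.
\begin{enumerate}
\item[(i)] If $\Gamma<1$, then $\bw^*$ is a trap.
\item[(ii)] If $\Gamma>1$, then $\|(\bw-\bw^*)^{-k}\|=o(\|\bw-\bw^*\|)$ as $\bw\to\bw^*$ within the basin. In particular, the basin has density zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We apply Lemma~\ref{lem:cone} with $E$ the eigenspace of $h$. Put $\lambda=\max\{0,\ell(h)\}$. Then $\bG=\mu_\lambda(\bH)$, and $\gamma$ equals $\phi^2/(h^2+\phi^2)$ if $\lambda=0$ and $1-\theta h$ otherwise. As $\theta h<1$, we have $0<\gamma<1$ and $\lambda\le\theta\phi^2$. It remains to show that $|\mu_\lambda(x)|<\gamma$ for $x>h$ and for $x\le-k$.

The difference $\mu_\lambda(x)-\gamma$ has the sign of the concave quadratic $\phi^2-\lambda x-\gamma(x^2+\phi^2)$. This is positive at $0$ and vanishes at $h$. It is negative at $-k$, by \eqref{eq:id1}, \eqref{eq:id2} and $\Gamma<1$. It is thus negative for $x>h$ and for $x\le-k$. For the lower bound, $\mu_\lambda$ is positive if $\lambda=0$. If $\lambda>0$, then
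\[
-\mu_\lambda(x)\le\sup_{y\ne0}\frac{\lambda y-\phi^2}{y^2}=\frac{\lambda^2}{4\phi^2}\le\frac{\theta^2\phi^2}{4}\le\frac{\theta\phi^2}{k}<1-\theta h=\gamma .
\]

(ii) Fix a ball $\mathcal U$ about $\bw^*$ on which $\|\nabla f(\bw)\|$ and $\|\bw-\bw^*\|$ are comparable. Let $\bw_0\in\mathcal U$ lie in the basin, so that $f(\bw_t)\ge f(\bw^*)$ for all $t$. If $\bw_t\in\mathcal U$, then \eqref{eq:descent} gives
\[
c\|\bg_t\|^2\le f(\bw_t)-f(\bw_{t+1})\le f(\bw_0)-f(\bw^*)\le C\|\bg_0\|^2 ,
\]
and hence $\|\bw_{t+1}-\bw^*\|\le C\|\bg_0\|$. For $\bw_0$ close to $\bw^*$, induction shows that the trajectory stays in $\mathcal U$ and these bounds hold for all $t$.

Take any sequence of initial points in the basin, different from $\bw^*$ and tending to it. Divide the gradients along each trajectory by its initial gradient norm. By a diagonal argument, along a subsequence the rescaled gradients and the step-sizes converge for every $t$. By \eqref{eq:model} and the continuity and homogeneity of $\bp$, the limit is a bounded sequence of the kind in Lemma~\ref{lem:escape}. Its first term therefore has no component in the eigenspace of $-k$. As the sequence of initial points was arbitrary, $\|\bg_0^{-k}\|=o(\|\bg_0\|)$ within the basin. The first claim follows from $\bg_0=\bH(\bw_0-\bw^*)+o(\|\bw_0-\bw^*\|)$. Near $\bw^*$, the basin thus lies within an arbitrarily small angle of a proper subspace, so it has density zero.
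\end{proof}

The criterion does not involve the number of negative eigenvalues. A saddle with $d-1$ directions of negative curvature can be a trap, and increasing $k$ only decreases $\Gamma$. The experiments in \cite{dino} use $\theta=10^{-4}$ and $\phi=10^{-6}$. For these values and any $k\in[10^{-15},10^3]$, the condition $\Gamma<1$ is simply $h<k$: \emph{the eigenvalue nearest to zero is positive}.

The hypothesis $\theta k\le1$ cannot be omitted. For $\theta=\phi=1$, $\rho<1/4$ and $\bH=\operatorname{diag}(3/2,-100)$, Lemma~\ref{lem:cone} gives a trap with $\gamma=-1/2$, although $\Gamma>1$.

\begin{corollary}[Trade-Off Between $\theta$ and $\phi$]\label{cor:threshold}
Let $\theta L\le1$, and consider problems in which all $f_i$ equal $f$ and $\nabla f$ is $L$-Lipschitz. Some such problem has a non-degenerate saddle that is a trap if and only if $\theta\phi^2<L$.
\end{corollary}

\begin{proof}
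We always have $k\le L$. If $\theta\phi^2\ge L$, then $\Gamma>1$ at every non-degenerate saddle. If $\theta\phi^2<L$, take $f(w_1,w_2)=hw_1^2/2+L\cos w_2$. At the origin $k=L$, and $\Gamma<1$ for small $h>0$.
\end{proof}

Excluding traps costs DINO its Newton-type speed. Suppose that all workers hold the same strongly convex quadratic, and start on an eigen-direction with eigenvalue $x\le L$. For small $\theta$, a unit step multiplies the error by $\phi^2/(x^2+\phi^2)$. If instead $\theta\phi^2\ge L$ and $\theta L\le1$, then $\ell(x)>0$ and $\bp_t=-\theta\bg_t$. The factor is then $1-\theta x\ge1-x/L$, as for gradient descent.

We now let the local Hessians differ. For small hyper-parameters, the protection given by $h>k$ can then be lost, even though every worker sees the negative curvature exactly.

\begin{theorem}[Two Workers Can Make Any Saddle a Trap]\label{thm:split}
Let $\bw^*$ be a non-degenerate saddle of $f$, and let $\be$ be a unit eigenvector of $\bH$ for $h$. Suppose that $\phi\le\min\{h,k\}/4$, $\theta h\le1/2$ and $\rho\le1/3$. Then $\bw^*$ is a trap for DINO with $m=2$ and
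\[
f_1(\bw)=f(\bw)+\frac h4\ip{\be}{\bw-\bw^*}^2,\qquad f_2(\bw)=f(\bw)-\frac h4\ip{\be}{\bw-\bw^*}^2 .
\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:cone}, take $E=\operatorname{span}\{\be\}$, $x_1=3h/2$ and $x_2=h/2$. Both $\ell(x_i)$ are negative, so $\lambda_1=\lambda_2=0$. With $\tau=\phi^2/h^2\in(0,1/16]$,
\[
\gamma=1-\frac3{9+4\tau}-\frac1{1+4\tau}\in\Big(-\frac13,-\frac1{10}\Big).
\]
In particular, $\gamma>2\rho-1$. On $E^\perp$ we have $\bG=\phi^2(\bH^2+\phi^2\bI)^{-1}$, whose norm is at most $1/17<|\gamma|$.
\end{proof}

In the other direction, the data distribution can raise the threshold of Corollary~\ref{cor:threshold} by at most a factor of two. Here degenerate and non-isolated saddles are allowed.

\begin{theorem}[Avoidance Under Arbitrary Data Distribution]\label{thm:safe}
Suppose that each $f_i$ is real analytic with $L$-Lipschitz gradient. If $\rho\le1/2$, $\theta L\le1/2$ and $\theta\phi^2>2L$, then the set of initial points from which DINO converges to a strict saddle has Lebesgue measure zero.
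\end{theorem}

\begin{proof}
\emph{The update.} Let $\|\bA\|\le L$. As $\ell>0$ on $[-L,L]$, the constraint is active. Put $\bD=\bA-\theta\bA^2$ and $\nu(\by)=\ip{\by}{\bD\by}/\|\by\|^2$. Then $\lambda=\theta\phi^2-\nu(\bB^{1/2}\bg)$, and so
\[
-\bp(\bA,\bg)=\theta\bg+\bB^{1/2}N(\bB^{1/2}\bg),\qquad N(\by)=\bD\by-\nu(\by)\by,\quad N(\zero)=\zero .
\]
At $\by\ne\zero$, the Jacobian of $N$ is $(\bI-2\by\by^T/\|\by\|^2)(\bD-\nu(\by)\bI)$. The first factor is orthogonal. The function $x-\theta x^2$ increases by $2L$ over $[-L,L]$ and is monotone there, so the second factor has norm at most $2L$. Hence $\bg\mapsto\bp(\bA,\bg)+\theta\bg$ is $q\theta$-Lipschitz, where $q=2L/(\theta\phi^2)<1$. Its value is also orthogonal to $\bg$.

Both properties survive averaging over the workers. Thus $\ip{\bp_t}{\bg_t}=-\theta\|\bg_t\|^2$ and $\|\bp_t\|^2\le2\theta^2\|\bg_t\|^2$, which give $f(\bw_t+\bp_t)\le f(\bw_t)-\theta\|\bg_t\|^2/2$. So $\alpha_t=1$, and DINO iterates a continuous map $T$.

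\emph{Local avoidance.} Let $\bw^*$ be stationary and $\varepsilon>0$. For $\bw,\bw'$ in a small closed ball $\mathcal U$ about $\bw^*$, put $\bv=\bw-\bw'$ and $\bz=\bH\bv$. The two gradients differ by $\bz$, up to an error that is an arbitrarily small multiple of $\|\bv\|$. Also, $\|\bp(\bA,\bg)-\bp(\bA',\bg)\|\le C\|\bA-\bA'\|\|\bg\|$ when $\|\bA\|,\|\bA'\|\le L$, the local Hessians are Lipschitz on $\mathcal U$, and the gradient is small there. For small enough $\mathcal U$ we can therefore write
\begin{equation}\label{eq:diff}
\bv_+\triangleq T(\bw)-T(\bw')=\bv-\by+\be,\qquad\|\by-\theta\bz\|\le q\theta\|\bz\|,\quad\|\be\|\le\varepsilon\|\bv\| .
\end{equation}

Now let $\bw^*$ be a strict saddle, and put $Q(\bv)=\ip{\bv}{\bH\bv}+\eta\|\bv\|^2$ with $0<\eta<k$. As $\|\bH\|\le1/\theta$,
\[
-2\ip{\bz}{\by}+\ip{\by}{\bH\by}\le\frac{\|\by-\theta\bz\|^2-\theta^2\|\bz\|^2}{\theta}\le-(1-q^2)\theta\|\bz\|^2 .
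\]
Together with $\|\by\|\le2\theta\|\bz\|\le\|\bv\|$, this gives, for $\varepsilon\le1$,
\[
Q(\bv_+)\le Q(\bv)-(1-q^2)\theta\|\bz\|^2+6\theta\eta\|\bv\|\|\bz\|+C\varepsilon\|\bv\|^2 .
\]
If $Q(\bv)<0$, then $\|\bz\|^2\ge-k\ip{\bv}{\bH\bv}\ge k\eta\|\bv\|^2$. Choosing first $\eta$ and then $\varepsilon$ small, we obtain
\[
Q(\bv_+)\le Q(\bv)-c\|\bv\|^2\le(1+c/L)\,Q(\bv).
\]
So two trajectories whose initial difference has $Q<0$ cannot both remain in $\mathcal U$. Let $\mathcal W$ be the closed set of points whose trajectories remain in $\mathcal U$. It meets every line parallel to an eigenvector for $-k$ at most once. By Fubini's theorem, $\mathcal W$ is a null set.

\emph{Global avoidance.} We may assume that a strict saddle exists. Then the zero set of the analytic map $\nabla f$ is non-empty and null. On its complement $T$ is analytic, and each component of that complement has a stationary point on its boundary. Near such a point, \eqref{eq:diff} shows that $T(\bw)-\bw$ has Lipschitz constant at most $(1+q)\theta L+\varepsilon<1$. Hence the Jacobian determinant of $T$ does not vanish identically on any component, and so it is non-zero almost everywhere. By the inverse function theorem, preimages of null sets under $T$ are null.

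The interiors of countably many of the balls $\mathcal U$ cover all strict saddles. A trajectory that converges to a strict saddle eventually enters one of the corresponding sets $\mathcal W$. Its initial point thus lies in a countable union of null sets $T^{-t}(\mathcal W)$.
\end{proof}

The example in Corollary~\ref{cor:threshold} is analytic, so $2L$ cannot be replaced by any number below $L$.

\section{Random Initialization}

In this section, we show that a saddle can attract almost all of a natural initial distribution. Let $d\ge2$, fix a unit vector $\bu$, and let every worker hold
\begin{equation}\label{eq:rankone}
f(\bw)=\tfrac14\|\bw\bw^T-\bu\bu^T\|_F^2 .
\end{equation}
This is the simplest matrix factorization problem \cite{chi}. Its only stationary points are the global minimizers $\pm\bu$ and a strict saddle at $\zero$, with Hessian $-\bu\bu^T$. The saddle is degenerate, so Theorem~\ref{thm:main} does not apply. Nevertheless, setting $h=0$ and $k=1$ in \eqref{eq:Gamma} gives the correct threshold.

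\begin{theorem}[Phase Transition in Matrix Factorization]\label{thm:rankone}
Run DINO on \eqref{eq:rankone}, with $\bw_0$ uniform on the sphere of radius $r>0$ about $\zero$, and suppose that $3\theta(2+r^2)\le1$.
\begin{enumerate}
\item[(i)] If $\theta\phi^2<1$, then $\bw_t\to\zero$ with probability at least $1-2e^{-cd}$, where $c>0$ depends only on $\theta,\phi,\rho$ and $r$.
\item[(ii)] There is an absolute constant $\kappa>0$ such that, if $\phi\le r^2\le\kappa$, then (i) holds with $c=\kappa r^2/2$.
\item[(iii)] If $\theta\phi^2>1$, then $\bw_t$ converges to $\bu$ or $-\bu$ with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=\|\bw\|^2$ and $a=\ip{\bu}{\bw}$, and let primes denote values after one step. In this proof $\bH$ is the Hessian at the current point. Then
\[
f=\frac{s^2}4-\frac{a^2}2+\frac14,\qquad\bH=s\bI+2\bw\bw^T-\bu\bu^T,\qquad\bg=s\bw-a\bu=(\bH-2s\bI)\bw .
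\]
The iterates stay in a plane containing $\bu$ and $\bw_0$, and the dynamics in this plane do not depend on $d$. From $(s-1)^2/4\le f\le(r^4+1)/4$ we get $s\le2+r^2$, so $3\theta s\le1$ throughout. By \eqref{eq:descent}, the gradients and the steps tend to zero. Hence $\bw_t$ converges to one of the three stationary points.

In the plane, $\bH$ has trace $4s-1$ and $\det(3s\bI-\bH)=2a^2$. Its eigenvalues there are
\[
x_+=3s-\zeta,\qquad x_-=s-1+\zeta,\qquad\text{where }\ \zeta(2s+1-\zeta)=2a^2,\quad0\le\zeta\le\min\{2s,1\}.
\]
The step multiplies the coordinates $w_\pm$ of $\bw$ along the eigenvectors by $1-\alpha y_\pm$, where
\[
y_\pm=\frac{(x_\pm+\lambda)(x_\pm-2s)}{x_\pm^2+\phi^2}.
\]
On the plane, a function of $\bH$ equals its linear interpolant at $x_\pm$. Also $\ip{\bu}{\bH\bw}=(3s-1)a$, and $3s-1=(1-\omega)x_-+\omega x_+$ for some $\omega\in[0,1]$. It follows that
\begin{equation}\label{eq:a}
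a'=\big(1-\alpha[(1-\omega)y_-+\omega y_+]\big)\,a .
\end{equation}
We also record that $\ell(x)\le\theta\phi^2$ on $[0,3s]$ and $\ell(x)\le\theta\phi^2+2$ on $[-1,0]$.

\emph{Estimates near the saddle.} Let $0<s\le1/4$ and $a^2\le s^2/2$. Then $\zeta\le2a^2\le s/4$, $x_-\le-1/2$, $x_+-x_-\ge1$ and $\omega\le2s$. The identity $3s^2-a^2=\ip{\bw}{\bH\bw}=x_+s-(x_+-x_-)w_-^2$ gives $w_-^2\le a^2$. The coordinates $g_\pm=(x_\pm-2s)w_\pm$ of the gradient thus satisfy $g_-^2/g_+^2=O(a^2/s^3)$. By \eqref{eq:lambda},
\begin{equation}\label{eq:lam}
0\le\lambda\le\theta\phi^2+2\pi_{x_-}\le\theta\phi^2+O\Big(\frac{a^2(s^2+\phi^2)}{s^3}\Big),
\end{equation}
with an absolute constant. Moreover, $y_+\ge0$ and $w_-^2/s\le s$, so
\begin{equation}\label{eq:q}
q\triangleq\frac{\|\bw'\|}{\|\bw\|}\ge\frac{\ip{\bw'}{\bw}}{s}\ge1-\alpha\big(y_++s|y_-|\big).
\end{equation}
Finally, as $f$ decreases, $|a'|\le|a|$ implies $s'\le s$.

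\emph{Proof of (i).} Here constants may depend on $\theta,\phi,\rho$ and $r$. Let $\Omega=\{s\le\bar s,\ a^2\le\varepsilon s^3\}$, with $\bar s\le\min\{r^2,1/4\}$. For small $\varepsilon$, \eqref{eq:lam} gives $\lambda\le(1+\theta\phi^2)/2<1$ on $\Omega$. We then have $y_+=O(s)$ and $y_-=(1-\lambda)/(1+\phi^2)+O(s)$. For small $\bar s$, \eqref{eq:a} and \eqref{eq:q} give
\[
|a'|\le(1-c\alpha)|a|,\qquad q^3\ge1-C\alpha s\ge1-c\alpha .
\]
So $\Omega$ is invariant. Its only stationary point is $\zero$, and hence it lies in the basin of $\zero$.

On the axis $a=0$ we have $\bw'=(1-\alpha y)\bw$, where $y=\max\{\theta s,\,3s^2/(9s^2+\phi^2)\}\in[\theta s,1/3]$. By continuity of $\bp$, if $\bar s\le s\le r^2$ and $|a|$ is small, then $s/4\le s'\le(1-c)s$ for every $\alpha\in[\amin,1]$. Also $|a'|\le C|a|$ by \eqref{eq:a}. Hence there is $\bar a>0$ such that every trajectory with $|a_0|\le\bar a$ reaches $\bar s/4\le s\le\bar s$ in a bounded number of steps and is then in $\Omega$. The spherical cap bound \cite[Lemma~2.2]{ball} states that
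\begin{equation}\label{eq:cap}
\Pr\big(|a_0|>\xi r\big)\le2e^{-d\xi^2/2}\qquad(\xi>0).
\end{equation}
Taking $\xi=\bar a/r$ proves (i).

\emph{Proof of (ii).} Here all constants are absolute. Let $F(s)=s^2\min\{1,4s/\phi\}$ and $\Omega=\{s\le\kappa,\ a^2\le\kappa F(s)\}$. On $\Omega$ we have $a^2/s^3=O(\kappa/(s+\phi))$. As $\phi\le\kappa$ and $\theta\le1$, \eqref{eq:lam} gives $\lambda=O(\kappa(s+\phi))$. Therefore
\[
y_+=\frac{3s^2}{9s^2+\phi^2}+O(\kappa),\qquad y_-=1+O(\kappa).
\]
For small $\kappa$, \eqref{eq:a} gives $|a'|\le(1-0.95\alpha)|a|$, and so $q\le1$. If $s\ge\phi$, then \eqref{eq:q} gives $q\ge1-0.35\alpha$. Hence $s'\ge\phi/4$ and
\[
\sqrt{F(s')/F(s)}=q^2\ge1-0.7\alpha .
\]
If $s<\phi$, then $q\ge1-0.31\alpha$ and
\[
\sqrt{F(s')/F(s)}\ge q^3\ge1-0.93\alpha .
\]
In both cases $\bw'\in\Omega$, so $\Omega$ lies in the basin of $\zero$. We have $\bw_0\in\Omega$ whenever $|a_0|\le\sqrt\kappa\,r^2$, and \eqref{eq:cap} proves (ii).

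\emph{Proof of (iii).} As $\theta\le1/6$, we have $\phi^2>6$. Observe that
\[
(x_\pm^2+\phi^2)(1-y_\pm)=\phi^2+2sx_\pm+\lambda(2s-x_\pm).
\]
For $x_-\in[s-1,s]$, this is at least $\phi^2-1/2$. For $x_+\in[s,3s]$, it is at least $\phi^2-\lambda s$. A negative eigenvalue can occur only when $s<1$, so our bounds on $\ell$ give $\lambda s\le\phi^2/3+2<\phi^2$. Thus $y_\pm<1$. By \eqref{eq:a}, if $a_0\ne0$, which holds almost surely, then $a_t\ne0$ for all $t$.

Suppose that such a trajectory converges to $\zero$. Then $x_+\to0$, $x_-\to-1$ and $\omega\to0$. By \eqref{eq:lambda}, $\liminf_t\lambda_t\ge\min\{\ell(0),\ell(-1)\}=\theta\phi^2>1$. Hence
\[
\frac{a_{t+1}}{a_t}=1+\alpha_t\frac{\lambda_t-1}{1+\phi^2}+o(1)>1
\]
for large $t$. This contradicts $a_t\to0$.
\end{proof}

By part (ii), the dimension at which the saddle becomes the likely outcome does not grow as $\theta$ and $\phi$ tend to zero. Small values are the ones recommended in \cite{dino}.

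\section{Conclusion and Future Work}

DINO's descent constraint is a single inequality, so a dominant direction of positive curvature can satisfy it while the directions of negative curvature are contracted away. We determined when this happens for equal local Hessians, and showed that unequal ones can bring it about at any non-degenerate saddle. Convergence to stationarity holds for all hyper-parameters, but for $\theta L\le1/2$ saddle avoidance is governed by the product $\theta\phi^2$.

Three questions remain open. First, Theorem~\ref{thm:main} leaves out the boundary $\Gamma=1$, and for $\Gamma>1$ it gives density zero rather than measure zero. When all workers hold the same quadratic, Lemma~\ref{lem:escape} does give measure zero. Second, we do not know whether a data distribution can create a trap when $\theta L\le1/2$ and $L\le\theta\phi^2\le2L$. Third, our traps persist under accurate inexact updates, but heavily truncated sub-problem solvers and step-sizes above one may behave differently.

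\end{document}
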